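# Which Space Partitioning Trees Stay Accurate at Every Depth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ram and Gray bounded the error of defeatist search in a binary space-partitioning tree by the quantization performance of the tree. Their bound deteriorates exponentially with the search depth. We prove a bound that does not depend on the depth. Let $2^d$ be their expansion constant, $\eta$ their outlier parameter, and $\bar\beta$ the quantization rate of the tree when its splits act as nearest-codeword rules. Then the returned point has rank at most $(\bar\beta\eta)^{O(d^2)}$, whatever the number of points or the ambient dimension, and the exponent $d^2$ is optimal. For 2-means trees, $\bar\beta$ is the usual quantization rate. Any other splitting rule attains its usual rate after one Lloyd step per node. The distinction matters: a single median split that quantizes well can return a point of nearly linear rank. Our analysis also gives a logarithmic worst-case cost for exact backtracking search.

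## 1 Nearest-neighbor search

A binary space-partitioning tree (BSP-tree) indexes a set $S\subset\mathbb R^D$ of $n$ points by cutting space recursively with hyperplanes. We identify each node with its convex region, and assume that every node contains a point of $S$. The cheapest way to query such a tree is *defeatist search*.

> **Algorithm 1** Defeatist search
>
> **Input:** BSP-tree on $S$, query $q$, depth $l$.
>
> Descend to the node $A$ of depth $l$ that contains $q$, stopping early at a leaf.
>
> **Output:** the point $p\in A\cap S$ closest to $q$.

Ram and Gray [1, Theorem 3.1] analyze this algorithm under four conditions:

- (C1) The part of $S\cup\{q\}$ in any convex set has expansion constant at most $\tilde c=2^d$.
- (C2) The tree is complete and $\omega$-balanced to a depth $L<\log_2(n/\tilde c)/(1-\log_2(1-\omega))$. Balance means that sibling sizes differ by at most $\omega$ times the size of their parent.
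- (C3) Each split reduces the quantization error by a factor $1-1/\beta^*$.
- (C4) The squared data diameter of each node is at most $\eta$ times its quantization error.

With $\alpha=1/(1-\omega)$ and $\psi$ the variance of $S$, they prove that for $l\le L$,

$$\|q-p\|\le \frac{2\sqrt{\eta\psi}\,(2\alpha)^{l/2}e^{-l/2\beta^*}}{(n/(2\alpha)^l)^{1/d}-2}.\tag{1}$$

The factor $(2\alpha)^{l/2}e^{-l/2\beta^*}$ is at least 1 whenever $\beta^*\ge\log_2e$. In that range, bounding the diameter of a node by the diameter of $S$ in their proof removes the factor, and $\beta^*$ with it. So (1) leaves open how much quantization says about search. Our contributions are as follows.

- In Section 3 we prove, under (C1) and (C4) and with no balance condition, that at every depth
$$\operatorname{rank}(p)\le(\bar\beta\eta)^{O(d^2)},\qquad \|q-p\|\le(\bar\beta\eta)^{O(d)}\sqrt{\eta\psi}\;n^{-1/d}.$$
Here $\bar\beta$ is the *routed* quantization rate defined in Section 2. The same argument bounds the cost of exact search.
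- In Section 4 we bound $\bar\beta$ for the standard trees. For optimal 2-means trees and mean-split principal axis trees, (C1) alone gives rank $2^{O(d^3)}$.
- We also show in Section 4 that the exponent $d^2$ is optimal, and that $\bar\beta$ cannot be replaced by $\beta^*$ for general trees.

## 2 Search and vector quantization

We consider the trees compared in [1]. The *kd*-tree cuts along a coordinate, the *PA*-tree along the principal axis, and the *RP*-tree along a random direction. The *2M*-tree uses a 2-means clustering, and the *MM*-tree uses a balanced split of large margin.

**Search.** Dasgupta and Sinha [3] analyze randomized trees on samples from a $d$-dimensional doubling measure. For a fixed query and a typical sample, an *RP*-tree with leaves of size $m$ misses the nearest neighbor with probability $O((d+\log m)m^{-1/d})$. Bazzani and Dasgupta [4] treat the round-robin *kd*-tree on uniform data in a cube. They show that leaves of size $\Omega(\log n)$ have bounded aspect ratio, and deduce guarantees for defeatist and backtracking search. For general densities they bound the expected candidate distance of a random query. Khanna, Padaki and Waingarten [5] learn trees for a given query distribution. Each of these results concerns a particular construction and is probabilistic. Our main theorem is deterministic and allows arbitrary data-dependent directions.

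Structures designed for bounded expansion, such as that of Karger and Ruhl [6], perform exact search in logarithmic time under a weaker assumption than (C1), and with better constants than ours. Our question, like that of [1], is what ordinary hyperplane trees guarantee. The use of fat cells and packing to bound search cost is classical [7, 8], and several constructions enforce fatness by design [8, 9]. We show that a discrete form of fatness follows from quantization.

**Vector quantization.** For a node $A$, let $\mathbb E$ denote the average over $A\cap S$. Write $\mu(A)$ for the centroid of these points, $\Delta(A)$ for their diameter, and $\mathcal V(A)=\mathbb E\|x-\mu(A)\|^2$ for the quantization error. A split has *rate* $\beta$ if quantizing each child by its centroid gives error at most $(1-1/\beta)\mathcal V(A)$. Verma, Kpotufe and Dasgupta [2] bound this rate for several trees.

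This rate depends only on how the data are divided. It ignores where the hyperplane lies, although the hyperplane is what routes a query. In tree-structured quantization [10], a point is routed to the nearer of two codewords. We therefore measure a split by the best codebook that routes points as the split does.

Let $f$ be the signed distance to the hyperplane, $u$ its unit normal, and $f_\pm=\max\{\pm f,0\}$. Such codebooks have the form $c\pm au$ with $f(c)=0$ and $a\geq0$. Their error is

$$\mathbb E\big(\|x-c\|^2-2a|f(x)|+a^2\big).$$

The minimum over $c$ and $a$ is $\mathcal V(A)+(\mathbb Ef)^2-(\mathbb E|f|)^2=\mathcal V(A)-4\,\mathbb Ef_+\mathbb Ef_-$.

**Definition 2.1.** *The **routed gain** of a split is $G(A)=4\,\mathbb Ef_+\,\mathbb Ef_-$. The split has **routed rate** $\bar\beta$ if $G(A)\ge\mathcal V(A)/\bar\beta$.*

A split of routed rate $\bar\beta$ also has rate $\bar\beta$. The two notions agree when the hyperplane is the perpendicular bisector of the children's centroids. The gain is a weighted product of the mean margins on the two sides, so it combines the two factors, quantization and margin, identified in [1].

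| Split | Routed rate $\bar\beta$ |
|---|---|
| *2M* (any Lloyd fixed point) of rate $\beta$ | $\beta$ |
| Any split of rate $\beta$ (e.g. *RP*), then one Lloyd step | $\beta$ |
| *PA*, cut at the mean | $\eta(\mathcal V/\lambda_1)^2$ |
| *kd* (largest variance), cut at the mean | $\eta D^2$ |
| *MM*, if $\omega+2\phi<1$ | $\mathcal V/\big((1-\omega-2\phi)^2\gamma^2\big)$ |

Table 1: **Routed rates**, proved in Section 4. Here $\lambda_1$ is the top eigenvalue of the node's covariance, $\gamma$ is the margin, and $\phi$ is the fraction of points strictly inside the margin.

## 3 Approximation guarantees for BSP-tree search

Put $X=S\cup\{q\}$. Let $B(x,r)$ be the closed ball, $N_C(x,r)=|C\cap X\cap B(x,r)|$, and $N=N_{\mathbb R^D}$. The *rank* of $p\in S$ is one more than the number of points of $S$ strictly closer to $q$. It is at most $N(q,\|q-p\|)$.

**Definition 3.1.** *For $d,s\ge1$, the set $X$ has **convex expansion** $(d,s)$ if*

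$$N_C(x,2r)\le2^d\max\{N_C(x,r),s\}$$

*for every convex set $C$, every $x\in C\cap X$ and every $r>0$.*

The case $s=1$ is (C1), since open and closed balls give the same condition on a finite set. The threshold $s$, similar to one in [6], absorbs sampling fluctuations. Iterating the definition gives

$$N_C(x,R)\le(2R/r)^d\max\{N_C(x,r),s\}\qquad(R\ge r).\tag{2}$$

Call a node *large* if it holds more than $4^ds$ points of $S$.

**Definition 3.2.** *For $\kappa\ge1$, a split of $A$ is **$\kappa$-clear** if each side contains a point of $A\cap S$ at distance at least $\Delta(A)/\kappa$ from the hyperplane.*

**Theorem 3.1.** *Consider a set $S$ of $n$ points, a query $q$ and a BSP-tree on $S$ such that:*

*(H1) $X$ has convex expansion $(d,s)$.*

*(H2) Every large internal node $A$ has $\Delta(A)^2\le\eta\mathcal V(A)$ and a split of routed rate $\bar\beta$.*

*Put $\kappa=\bar\beta\eta$ and $\Lambda=(5\kappa)^{57d^2}$. Let $A$ be the node reached by Algorithm 1 at any depth, and let $p_j$ be the $j$-th closest point to $q$ in $A\cap S$. Then, for every $j\le|A\cap S|$,*

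$$\operatorname{rank}(p_j)\le\Lambda\max\{j,s\}.\tag{3}$$

*If $n>4^ds$, the returned point $p=p_1$ also satisfies*

$$\|q-p\|\le4\Delta(S)\,(\Lambda s/n)^{1/d}.\tag{4}$$

*Both conclusions remain true if (H2) is replaced by the weaker condition that every split of a large node is $\kappa$-clear.*

To compare with (1), take $s=1$ and use $\Delta(S)\le\sqrt{\eta\psi}$. For a *2M*-tree the hypotheses follow from those of [1], with $\bar\beta=\beta^*$. The bound (4) keeps, at every depth, the order $n^{-1/d}$ that (1) gives for a full scan ($l=0$). For $\beta^*\ge2$ it is smaller than (1) beyond depth $O(d\log\kappa)$, and the ratio then grows exponentially. The rank bound does not involve $n$ or the nearest-neighbor distance, and it holds even at leaves with one point. We have not optimized the constant 57.

For the proof, fix

$$K=\lceil2d\rceil\le3d,\qquad\delta=(5\kappa)^{-K}\le1/25,$$

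so that $\delta^{-19d}\le\Lambda$. We use two lemmas, proved in Appendix A. They say that data in a well-populated ball are nearly convex and nearly flat. In both, $q=0$, and $U$ is the set of points of norm at most 1 that lie on a segment $[0,z]$ with $z\in X$.

**Lemma 3.1.** *Assume (H1), $0<\varepsilon\le1$ and $N(0,1)>(960/\varepsilon^2)^ds$. Then every convex combination of $t\le1/\varepsilon$ points of $U$ is within $t\varepsilon$ of $X$.*

**Lemma 3.2.** *Assume (H1) and $N(0,1)>\delta^{-15d}s$. Then:*

*(a) Every convex combination of at most $K+1$ points of $U$ is within $\delta/8$ of $X$.*

*(b) There is a subspace $F$ of dimension at most $K-1$ such that every point of $U$ is within $\delta/8$ of $F$.*

The next result is the main step. Each cut can shrink the room available near $q$ by a factor $O(\kappa)$. Helly's theorem shows that this loss is paid for only $K$ cuts, however deep the node is.

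For a node $A$ with path $A_0\supset\dots\supset A_l=A$ from the root, let $f_i$ be the signed distance to the hyperplane that splits $A_{i-1}$, oriented to be nonnegative on $A_i$.

**Proposition 3.1.** *Assume (H1), and that all splits of large nodes are $\kappa$-clear. Suppose that $N(q,r)>\delta^{-15d}s$ and $f_i(q)\ge-\delta r/8$ for $i=1,\dots,l$. Then at least one of the following holds:*

$$\text{(i)}\ \ A\cap S\subset B(q,4r),\qquad\qquad\text{(ii)}\ \ N_A(q,2r)\ge\delta^{2d}N(q,r).$$

*Proof.* Normalize so that $q=0$ and $r=1$, and use induction on $l$. The root satisfies (ii). If a proper ancestor of $A$ satisfies (i), so does $A$. We may therefore assume that each of $A_0,\dots,A_{l-1}$ satisfies (ii) and violates (i).

*Step 1: a witness for each cut.* By (ii), $A_{i-1}$ has more than $\delta^{-13d}s-1>4^ds$ points of $S$ in $B(0,2)$, so it is large. Let $R_i$ be the largest norm in $A_{i-1}\cap S$. Since (i) fails, $R_i>4$, and so $\Delta(A_{i-1})\ge R_i-2\ge R_i/2$. The split is $\kappa$-clear, so some $z_i\in A_i\cap S$ has $f_i(z_i)\ge R_i/(2\kappa)$.

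Put $v_i=z_i/R_i\in U$ and $g_i=f_i+\delta/8$. Each $g_j$ is affine, 1-Lipschitz and nonnegative at $0$. Also $g_j(z_i)\ge0$ for $j\le i$. Hence

$$g_i(v_i)\ge\frac1{2\kappa},\qquad g_j(v_i)\ge0\ \ (j<i),\qquad g_j(v_i)\ge-1\ \ (j>i).\tag{5}$$

*Step 2: any $K$ cuts leave room.* Take indices $i_1<\dots<i_t$ with $t\le K$. Let $b=1+4\kappa\le5\kappa$, and form the convex combination

$$w=\frac{4\kappa}{b^t-1}\sum_{a=1}^tb^{a-1}v_{i_a}.$$

By (5), for each $a\le t$,

$$g_{i_a}(w)\ge\frac{4\kappa}{b^t-1}\left(\frac{b^{a-1}}{2\kappa}-\frac{b^{a-1}-1}{4\kappa}\right)=\frac{b^{a-1}+1}{b^t-1}\ge\delta.$$

*Step 3: all the cuts leave room.* Let $\Pi$ be the orthogonal projection onto the subspace $F$ of Lemma 3.2. It moves each point of $\operatorname{conv}U$ by at most $\delta/8$. Consider the convex subsets of $F$

$$Y_i=\{y\in\operatorname{conv}(\Pi v_1,\dots,\Pi v_l):g_i(y)\ge7\delta/8\}.$$

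By Step 2, any $K$ or fewer of them have a common point. Since $\dim F\le K-1$, Helly's theorem gives a point $y$ in all of them. By Carathéodory's theorem, $y=\Pi w$ for a convex combination $w$ of at most $K$ of the $v_i$. Then $g_i(w)\ge6\delta/8$ for every $i$.

*Step 4: the room contains data.* Lemma 3.2(a) gives $x\in X$ within $\delta/8$ of $w$. Thus $f_i(x)\ge\delta/2$ for every $i$, and $B(x,\delta/4)\subset A\cap B(0,2)$. By (2),

$$N(0,1)\le N(x,3)\le(24/\delta)^d\max\{N(x,\delta/4),s\}\le\delta^{-2d}\max\{N_A(0,2),s\}.$$

Since $N(0,1)>\delta^{-2d}s$, this proves (ii). ☐

*Proof of Theorem 3.1.* We first check that (H2) makes the splits of large nodes $\kappa$-clear. It gives $G\ge\Delta^2/\kappa>0$. Let $h_\pm$ be the maximum of $f_\pm$ over the node's data, and let $\pi_\pm$ be the fraction of these data with $f_\pm>0$. Then $h_++h_-\le\Delta$, so

$$\Delta^2/\kappa\le G\le4\pi_+\pi_-h_+h_-\le\min\{h_+h_-,\ \pi_+\pi_-\Delta^2\}.\tag{6}$$

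In particular $h_\pm\ge\Delta/\kappa$.

Let $r_j=\|q-p_j\|$. We may assume $r_j>0$, and we put $r=r_j/5$. Suppose that $N(q,r)>\delta^{-15d}s$. Proposition 3.1 applies because $q\in A$, and the point $p_j$ rules out (i). Hence $\delta^{2d}N(q,r)\le N_A(q,2r)\le j$. So in all cases $N(q,r)\le\delta^{-15d}\max\{j,s\}$. Three doublings give

$$N(q,r_j)\le\delta^{-16d}\max\{j,s\},\tag{7}$$

which implies (3).

For (4), let $R=\max_{x\in S}\|x-q\|$. If $R>2\Delta(S)$, then $N(q,R/2)=1$ and so $n\le2^ds$, a contradiction. Thus $R\le2\Delta(S)$. By (2) and (7), $n\le N(q,R)\le(2R/r_1)^d\Lambda s$, which rearranges to (4). ☐

**Exact search.** Branch-and-bound search first descends to the leaf containing $q$ and then backtracks. It enters the far side of a hyperplane only if the distance from $q$ to that hyperplane is at most the best distance found so far.

**Corollary 3.1.** *Under either set of hypotheses of Theorem 3.1, suppose that the tree has height $H$ and leaves of at most $m$ points. Then branch-and-bound search finds the exact nearest neighbor with $O(\Lambda(H+m+s))$ inner products and distance evaluations.*

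*Proof.* Let $r_1$ be the candidate distance in the first leaf. Every visited node has $f_i(q)\ge-r_1$ along its path. Let $r$ be the smallest radius with $r\ge8r_1/\delta$ and $N(q,r)>\delta^{-15d}s$. If there is none, then $n\le\Lambda s$ and we are done.

If $r=8r_1/\delta$, then (2) and (7) give $N(q,4r)\le(64/\delta)^d\delta^{-16d}s\le\Lambda s$. Otherwise $N(q,r/2)\le\delta^{-15d}s$, and again $N(q,4r)\le\Lambda s$.

Proposition 3.1 applies to every visited node. The nodes satisfying (i) form a forest holding at most $\Lambda s$ points, so there are at most $2\Lambda s$ of them. A disjoint family of nodes satisfying (ii) has at most $N(q,2r)/(\delta^{2d}N(q,r))\le2^d\delta^{-2d}\le\Lambda$ members. This bounds the number of such nodes on each level, and also the number of such leaves. ☐

If $G\ge\Delta^2/\kappa$, as under (H2), then (6) shows that each child receives at least a $1/\kappa$ fraction of the points. A tree that splits exactly the large nodes then has height $O(\kappa\log n)$. For fixed $d$ and $\kappa$, exact search costs $O(\log n+s)$.

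**Explanation of the conditions.** Condition (H1) is restrictive, as is (C1). Lemma 3.1 shows that it forces the data to be nearly convex, so it excludes dense samples from a circle, for example. It does hold for samples from convex bodies of any shape (Corollary 4.1). Condition (H2) asks for no empty margin, and its outlier part always holds with $\eta=2^{2d+5}$, as we show next.

## 4 Guarantees and limits for specific BSP-trees

A *Lloyd step* replaces a hyperplane by the perpendicular bisector of the centroids of its two sides. It takes one pass over the node's data.

**Proposition 4.1.** *The rates in Table 1 hold. Under (H1), every large node satisfies $\Delta^2\le\eta_0\lambda_1\le\eta_0\mathcal V$, where $\eta_0=2^{2d+5}$. Consequently, for the mean-split PA-tree and the optimal 2M-tree, (H1) alone gives Theorem 3.1 and Corollary 3.1 with $\kappa=\eta_0^2$ and $\Lambda=2^{O(d^3)}$.*

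*Proof.* After a Lloyd step, the two old centroids form a codebook that routes as the new split does. Reassigning points to the nearer codeword cannot increase the error. This gives the first two rows.

For a cut at the mean along a direction of variance $\sigma^2$, we have $|f|\le\Delta$ and so $G=(\mathbb E|f|)^2\ge\sigma^4/\Delta^2$. Taking $\sigma^2=\lambda_1$ or $\sigma^2\ge\mathcal V/D$ gives the next two rows. (For the *PA*-tree this matches the order of the ordinary rate in [2].) For the *MM*-tree, each side has at least a fraction $(1-\omega)/2-\phi$ of the node's points at distance $\gamma$ or more. This gives the last row.

Now let $A$ be large, with $m$ points. Take two of them at distance $\Delta$, and project onto the line through them. One of the two, say $x$, is at least $\Delta/2$ from the projected centroid. Two applications of (H1) give $N_A(x,\Delta/4)\ge m/4^d$. At least half of the points counted belong to $S$, and each projects at least $\Delta/4$ from the centroid. Hence $\lambda_1\ge\Delta^2/(32\cdot4^d)$.

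It follows that the mean *PA* split has $G\ge\Delta^2/\eta_0^2$. The optimal 2-means split maximizes $G$, so it satisfies the same inequality. Both splits are $\eta_0^2$-clear by (6). ☐

On samples from well-behaved densities, median splits are covered too. The proof is in Appendix B.

**Corollary 4.1.** *Let $S$ be an i.i.d. sample from a density on a $k$-dimensional convex body $\Omega\subset\mathbb R^D$, with ratio of supremum to infimum at most $\xi$. Consider the optimal 2M-tree, the PA-tree with mean or median splits, or the largest-spread median kd-tree. With probability at least $1-1/n$, the following hold simultaneously for all $q\in\Omega$:*

- *Algorithm 1 returns a point of rank $O(\log n)$ at every depth.*
- *With a suitable leaf size $O(\log n)$, exact search costs $O(\log n)$ inner products and distance evaluations.*

*The constants depend only on $k$ and $\xi$, and also on $D$ for the kd-tree. They do not depend on the shape of $\Omega$.*

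The next two results, proved in Appendix C, show the limits of Theorem 3.1. The first says that its exponent has the right order.

**Theorem 4.1.** *There are absolute constants $C$ and $k_0$ with the following property. For all integers $k\ge k_0$ and $2\log_2k\le b\le2^k$, there are a set $S\subset\mathbb R^k$, a query and a tree satisfying (C1)–(C4), (H1) and (H2) with*

$$d=Ck,\qquad s=1,\qquad\omega=0.1,\qquad\bar\beta=\eta=2^{7b},$$

*on which Algorithm 1 returns a point of rank at least $2^{bk^2/4}/20=(\bar\beta\eta)^{\Omega(d^2)}$.*

The construction thins a simplex one coordinate at a time. It follows the pattern of the lower bound of Lobel, Paes Leme and Vladu [11] for centroid cuts in multidimensional binary search.

**Theorem 4.2.** *Fix $\zeta\in(0,1)$. For every sufficiently large $n$ divisible by 4, there are $n$ points in the plane and a query such that the following holds. The median kd-tree and median PA-tree of depth one coincide. They satisfy (C1)–(C4) with $\tilde c=O_\zeta(\log^4n)$, $\omega=0$, $\beta^*=5$ and $\eta=16$. Algorithm 1 returns a point of rank at least $n^{1-\zeta}$.*

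Thus (C1)–(C4) imply no rank bound that is quasi-polynomial in $\tilde c$ for fixed $\beta^*$ and $\eta$. In particular, Theorem 3.1 is false with $\beta^*$ in place of $\bar\beta$. On the same instance, moving the *PA* threshold from the median to the mean gives rank $\exp(O((\log\log n)^3))$ at every depth, by Proposition 4.1.

## 5 Conclusions and future directions

Under the expansion condition of [1], quantization controls search at every depth, provided that it is measured with codewords that route as the tree does. The worst-case rank is $(\bar\beta\eta)^{\Theta(d^2)}$ in the parameter range of Theorem 4.1. For worst-case accuracy, this favors 2-means splits, mean thresholds or a final Lloyd step over median thresholds.

Our constants are too large to predict performance on datasets of practical size. Our lower bound uses adversarial directions, so the *2M*-tree and the mean-split *PA*-tree may do better than the general bound. Their exact dependence on $d$ remains open.

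## A Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* We first prove a claim about segments: *if $x,z\in X$, $\|x\|\le2$, $y\in[x,z]$ and $\|y-x\|\le4$, then $y$ is within $\varepsilon$ of $X$.*

Suppose not. Let $Z$ be the closed cylinder of radius $\varepsilon/2$ around the line through $x$ and $z$. Let $\theta$ be the coordinate along this line, zero at $y$ and increasing toward $z$. No point of $Z\cap X$ has $|\theta|\le\varepsilon/2$. Also $-4\le\theta(x)<-\varepsilon$ and $\theta(z)>\varepsilon$.

Let $Z^-=Z\cap X\cap\{\theta<0\}$, and let $x^-$ maximize $\theta$ on $Z^-$. Let $x^+$ minimize $\theta$ on $Z\cap X\cap\{\theta>0\}$. Put $g=\theta(x^+)-\theta(x^-)>\varepsilon$.

The convex set $C=\operatorname{conv}(Z^-\cup\{x^+\})$ lies in $Z$, and all its points other than $x^+$ have $\theta<\theta(x^+)$. So $C\cap X=Z^-\cup\{x^+\}$, and $N_C(x^+,g/2)=1$. Since $\|x^+-x^-\|\le g+\varepsilon\le2g$, three doublings give

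$$N_C(x^-,\varepsilon)\le N_C(x^+,4g)\le8^ds.$$

Every point of $X\cap B(x,\varepsilon/2)$ belongs to $Z^-$ and is within $4+\varepsilon\le5$ of $x^-$. By (2),

$$N(x,\varepsilon/2)\le N_C(x^-,5)\le(80/\varepsilon)^ds.$$

Using (2) again, $N(0,1)\le N(x,3)\le(12/\varepsilon)^d(80/\varepsilon)^ds$. This contradicts the hypothesis and proves the claim.

The lemma follows by induction on $t$. The case $t=1$ is the claim with $x=0$. For $t\ge2$, write $w=(1-\lambda)w'+\lambda v$, where $v\in U$ and $w'$ is a convex combination of $t-1$ points of $U$. Choose $x,z\in X$ within $(t-1)\varepsilon$ of $w'$ and $v$ respectively. Both have norm at most 2. The point $(1-\lambda)x+\lambda z$ is within $(t-1)\varepsilon$ of $w$, and within $\varepsilon$ of $X$ by the claim. ☐

*Proof of Lemma 3.2.* Set

$$\varepsilon=\delta^6,\qquad M=\lfloor256K/\delta\rfloor+1\le257K/\delta,\qquad\rho=\frac{\delta}{32KM}\ge\frac{\delta^2}{8224K^2}.$$

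For $K\ge2$ we have $8224K^2(K+1)\le5^{4K}\le\delta^{-4}$. Hence $(K+1)\varepsilon\le\rho\le\delta/8$. Since $960\le\delta^{-3}$, Lemma 3.1 applies. Every convex combination of at most $K+1$ points of $U$ is therefore within $\rho$ of $X$, which proves (a).

Suppose that (b) fails. Then we can choose $u_1,\dots,u_K\in U$ successively, each at distance more than $\delta/8$ from the span of its predecessors. Consider the $M^K$ points

$$\frac1{KM}\sum_{i=1}^Ka_iu_i,\qquad a_i\in\{0,\dots,M-1\}.$$

Each is a convex combination of $0,u_1,\dots,u_K$. Given two of them, let $i$ be the last index at which their coefficients differ. Projecting orthogonally to $u_1,\dots,u_{i-1}$ shows that they are more than $\delta/(8KM)=4\rho$ apart.

Moving each by at most $\rho$ gives $M^K$ points $y\in X$ whose balls $B(y,\rho)$ are disjoint and lie in $B(0,2)$. For each such $y$,

$$N(0,2)\le N(y,4)\le(8/\rho)^d\max\{N(y,\rho),s\}.$$

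As $(8/\rho)^ds\le\delta^{-7d}s<N(0,2)$, we get $N(y,\rho)\ge(\rho/8)^dN(0,2)$. Summing over $y$ gives

$$M^{2d}\le M^K\le(8/\rho)^d=(256KM/\delta)^d.$$

So $M\le256K/\delta$, a contradiction. ☐

## B Random samples

Let $\nu$ be a probability measure with a density on a convex body $\Omega\subset\mathbb R^k$. Call $\nu$ *$\chi$-regular* if $\nu(C)\le\chi\,\nu((C+x)/2)$ for all convex $C\subset\Omega$ and all $x\in C$. A density whose values have ratio at most $\xi$ is $2^k\xi$-regular.

**Lemma B.1.** *Let $S$ consist of $n\ge2$ independent draws from a $\chi$-regular measure $\nu$. For some $s=2^{O(k)}\log n$, with probability at least $1-1/n$, all convex sets $C\subset\Omega$ satisfy*

$$\frac{n\nu(C)}{2\chi}-s\le|S\cap C|\le2\chi n\nu(C)+s.\tag{8}$$

*For any $S\subset\Omega$ satisfying (8) and any $q\in\Omega$, the set $S\cup\{q\}$ has convex expansion $(d,s)$ with $2^d=10\chi^3$. In particular, (C1) holds with $\tilde c=10\chi^3s$.*

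*Proof.* We use three known results.

1. A convex body $Q\subset\mathbb R^k$ with centroid $0$ contains a polytope with $2^{O(k)}$ vertices that contains $\frac34Q$ [12].
2. Intersections of $J\geq2$ halfspaces in $\mathbb R^k$ have VC dimension $O(kJ\log J)$ [13].
3. For a class of VC dimension $v$, with probability at least $1-1/n$, every member $P$ satisfies $n\nu(P)/2-s\le|S\cap P|\le2n\nu(P)+s$, where $s=O(v\log n)$. This follows from the relative Vapnik–Chervonenkis inequalities [14, Section 5].

Apply the last two results to intersections of $2^{O(k)}$ halfspaces. A convex set with empty interior lies in a hyperplane, which belongs to this class and has measure zero. So (8) holds for such sets.

For any other $C$, place the origin at its Santaló point. This is the interior point for which the polar body has centroid $0$. Apply the first result to the polar body and dualize. We get a polytope $P$ with $2^{O(k)}$ facets and $\overline C\subset P\subset\frac43\overline C$. Thus $C/2\subset P/2\subset C\subset P$. Regularity, applied to $P\cap\Omega$ and to $C$, gives $\nu(P)\le\chi\nu(C)$ and $\nu(P/2)\ge\nu(C)/\chi$. The bounds for $P$ and $P/2$ now give (8).

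For the second assertion, let $A$ be convex and $x\in A\cap X$. Put $C=A\cap\Omega\cap B(x,2r)$ and $C'=A\cap\Omega\cap B(x,r)$. Then $(C+x)/2\subset C'$, so

$$|X\cap C|\le1+s+2\chi^2n\nu(C')\le1+s+4\chi^3(|X\cap C'|+s)\le10\chi^3\max\{|X\cap C'|,s\}.\qquad☐$$

We also need a volume estimate. Suppose that an affine function $f$ has range $[-h_-,h_+]$ on a $k$-dimensional convex body $C$, with $h_\pm\ge0$ and $W=h_++h_->0$. Shrinking $C$ by the factor $h_-/W$ about a minimizer of $f$ places it in $\{f\le0\}$. Hence

$$\frac{\operatorname{vol}(C\cap\{f\ge0\})}{\operatorname{vol}C}\le1-\left(1-\frac{h_+}W\right)^k\le\frac{kh_+}W.\tag{9}$$

*Proof of Corollary 4.1.* Apply Lemma B.1 in the affine hull of $\Omega$. It gives (H1) for all $q\in\Omega$, with $d=O(k+\log\xi)$ and $s=2^{O(k)}\log n$. Proposition 4.1 then covers the *2M*-tree and the mean-split *PA*-tree.

Consider a median split of a large node with $m>4s$ points. Let $C$ be their convex hull, and let $C_+$ be the part of $C$ on either closed side of the hyperplane. By (8), $n\nu(C)\le4\chi m$ and $n\nu(C_+)\ge m/(8\chi)$. So (9) gives $h_\pm\ge W/(32k\chi^2\xi)$. For the *PA*-tree, $W\ge\sqrt{\lambda_1}\ge\Delta/\sqrt{\eta_0}$. For the *kd*-tree, $W\ge\Delta/\sqrt D$. Both splits are therefore $\kappa$-clear for a constant $\kappa$, and Theorem 3.1 applies.

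When exactly the large nodes are split, all these trees have height $O(\log n)$ and leaves of size $O(\log n)$. Corollary 3.1 gives the cost of exact search. ☐

## C Proofs of the lower bounds

*Proof of Theorem 4.1.* Let $\nu$ be uniform on the simplex $\Omega=\{0\le x_1\le\dots\le x_k\le1\}$, and let $q=0$. Put $x_{k+1}=1$. By a change of variables, the ratios $x_j/x_{j+1}$ for $j=1,\dots,k$ are independent, with $\Pr(x_j/x_{j+1}\le a)=a^j$.

*The tree.* Along the path of $q$, impose in order the constraints

$$x_j\le2^{-i/j}x_{j+1},\qquad j=1,\dots,k-1,\quad i=1,\dots,jb.$$

Ties go to the side "$\le$", as in [1]. There are $L=bk(k-1)/2$ cuts, and each halves the volume of the current cell in $\Omega$. Complete the tree to depth $L$ by halving the volume of every other cell with a cut perpendicular to a diameter. Let $S$ consist of $n=4^L$ independent draws from $\nu$.

*The conditions.* Consider a volume-halving cut of a cell that has width $W$ along the normal. By (9), each half has width at least $W/(2k)$. By the Minkowski–Radon inequality, the distance from the centroid of a $k$-dimensional convex body to a supporting hyperplane is at least $1/(k+1)$ times the corresponding width. So the means of $f_+$ and $f_-$ over the cell are at least $W/(8k^2)$.

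There are fewer than $2^{L+1}$ cells, and each has expected count at least $2^L$. Chernoff's and Hoeffding's inequalities show that the following hold with probability $1-o(1)$ as $k\to\infty$, uniformly in $b$.

- Every count is within 1% of its expectation, so the tree is $0.1$-balanced.
- The empirical means of $f_\pm$ are at least $W/(16k^2)$ for every cut of the tree, and for one fixed halving cut perpendicular to a diameter in each cell. So $G\ge W^2/(64k^4)$ for all these cuts.

The cuts perpendicular to diameters give $\mathcal V\ge G\ge\Delta^2/(64k^4)$. Thus $64k^4$ is a valid value of $\eta$ at every node, and of $\bar\beta$ off the path of $q$.

On the path, a cell that is cut in phase $j$ contains both $0$ and $e_{j+1}+\dots+e_k$. Hence $W\ge2^{-b}/2$. Since $\mathcal V\le k$, the routed rate is at most $256k^54^b$. Both this number and $64k^4$ are less than $2^{7b}$ for large $k$.

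By Lemma B.1 and $b\le2^k$, condition (C1) holds with $\tilde c=2^{Ck}$, with probability $1-o(1)$. The depth restriction in (C2) reads $L<(2L-Ck)/(1-\log_20.9)$, which holds for large $k$.

*The rank.* Choose $a$ with $n2^{-L}a^k=1/10$. Membership in the leaf of $q$ is independent of $x_k$. So with probability at least $0.9$, this leaf has no sample with $x_k\le a$, and then $\|p\|>a$.

Every sample with $x_k\le a/\sqrt k$ has norm at most $a$. The number of such samples is binomial with mean

$$2^Lk^{-k/2}/10\ge2^{L-bk/4}/10\ge2^{bk^2/4}/10.$$

It is at least half its mean with probability $1-o(1)$. All the required events therefore hold together with positive probability. ☐

*Proof of Theorem 4.2.* Let $h=1/10$, $\Omega=[0,1]\times[-h,h]$, $q=0$ and $t=n^{-12}$. Fix an integer $a>4/\zeta$. Let $\nu=\frac14\nu_1+\frac34\nu_2$, where $\nu_1$ is uniform on $\Omega$ and $\nu_2$ has density proportional to $|x_2|^a/(x_1+t)$. Draw $n/2$ points from $\nu$, and add their reflections under $x_2\mapsto-x_2$. Each statement below about the sample holds with probability $1-o(1)$.

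*Expansion.* We show that $\nu_2$ is $O_a(\log n)$-regular. Use polar coordinates about $x\in C$, and parametrize the part of each ray inside $C$ by $u\in[0,1]$. It suffices to prove

$$\int_0^1\frac{uP(u)}{Q(u)}\,du\le O_a(\log n)\int_0^{1/2}\frac{uP(u)}{Q(u)}\,du,$$

where $P=|\ell|^a$ for an affine function $\ell$, and $Q$ is affine with values in $[t,2]$.

Let $P^*$ and $Q^*$ be the maxima of $P$ and $Q$ on $[0,1]$. We have $Q(u)\ge Q^*\max\{t/2,\min(u,1-u)\}$, so the left side is $O(\log n)P^*/Q^*$. By homogeneity and compactness, $\int_0^{1/2}uP\ge c_aP^*$ for some $c_a>0$. So the integral on the right is at least $c_aP^*/Q^*$, as required.

The mixture $\nu$ is then also $O_a(\log n)$-regular. It is symmetric, so (8) holds for each half of $S$, and hence for $S$ with $s$ doubled. Lemma B.1 gives $\tilde c=O_a(\log^4n)$. Condition (C2) with $L=1$ follows for large $n$.

*The split.* The sample covariance is diagonal, by symmetry. The law of $x_1$ tends to a mixture of a point mass at 0, with weight $3/4$, and the uniform law on $[0,1]$. Its mean tends to $1/8$ and its variance to $13/192>h^2$. So $x_1$ has both the larger variance and the larger spread, and both trees cut it at the median. Since $4$ divides $n$, the two halves have equal size.

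We have $\nu_2(x_1\le n^{-2})\to10/12$, and so $\nu(x_1\le n^{-2})\to5/8$. The median therefore lies in $(0,n^{-2}]$. No sample from $\nu_1$ has $x_1\le n^{-2}$. Hence the left child, which contains $q$, holds only samples from $\nu_2$.

*Quantization.* The two centroids tend to $(0,0)$ and $(1/4,0)$. For equal halves, the decrease in quantization error is a quarter of the squared distance between the centroids, which tends to $1/64$. The root has $\mathcal V\le13/192+h^2+o(1)<5/64$. So $\beta^*=5$ is valid.

The root and the right child have $\Delta^2\le1.04$. Their variances in $x_1$ tend to $13/192$ and $5/48$ respectively. The left child has $\Delta^2\le4h^2+n^{-4}$. The coordinates are independent under $\nu_2$, so its variance in $x_2$ tends to $h^2(a+1)/(a+3)>h^2/2$. Thus $\eta=16$ is valid at all three nodes.

*The rank.* Put $r=n^{-2/(a+1)}$. The expected number of samples from $\nu_2$ with $|x_2|\le r$ is $O_a(1/n)$. So there are none, and $\|p\|>r$. On the other hand, $B(0,r)$ contains $\Omega(nr^2)=\Omega(n^{1-4/(a+1)})$ samples from $\nu_1$. For large $n$ this exceeds $n^{1-\zeta}$. ☐
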